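\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Short Derivations of the Variance Asymptotes\\ for Two Queueing Output Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the variance of the number of departures from a single-server queue during a long time interval. Hautphenne, Kerner, Nazarathy and Taylor found the linear asymptote of this variance, including its y-intercept, for the M/M/1/K queue and the stable M/G/1 queue. In the second case they assumed that the asymptote exists. We give short proofs of both of their stationary formulas.

For the stationary M/M/1/K queue, at any traffic intensity, the slope and the intercept come from two derivatives of $\sinh z/\sinh((K+1)z)$. No generalised inverses or mean hitting times are needed.

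For the stable first-come first-served M/G/1 queue whose service time has a finite third moment, the intercept comes from the mean delay caused by one extra customer. This argument also proves that the asymptote exists, in the stationary case and whenever the initial queue length and workload have finite second moments.
\end{abstract}

\section{Introduction}

The customers leaving a queue form a counting process $\{D(t),\,t\ge0\}$, which is often the input to another part of a service system. Its variability is described by the variance curve $v(t):=\Var(D(t))$. For a Poisson process this curve is a line through the origin. For many other processes it satisfies
\begin{equation}\label{eq:asym}
v(t)=\overline v\,t+\overline b+o(1),\qquad t\to\infty,
\end{equation}
where $\overline v$ is the \emph{asymptotic variance rate} and $\overline b$ is the \emph{y-intercept}. We write $\overline b_e$ for the intercept of a stationary system.

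For the M/M/1/K queue, Nazarathy and Weiss \cite{NW} computed $\overline v$ and found that it dips when the arrival and service rates are equal, a phenomenon known as the BRAVO effect. They also obtained $\overline b_e$ at that balanced point. Daley \cite{Daley11} treated \eqref{eq:asym} through the integral formula for the variance of a stationary point process, and noted that geometric ergodicity gives the existence of the asymptote for finite Markovian queues. More recently, $\overline v$ has been derived from a characteristic polynomial by Bruderer \cite{Bruderer} and from regenerative arguments by Daley, Nazarathy and Wang \cite{DNW}. These two derivations concern growth rates and do not give the intercept.

The intercept is the subject of Hautphenne, Kerner, Nazarathy and Taylor \cite{HKNT}, whose main results are closed forms for $\overline b_e$ in the M/M/1/K and M/G/1 queues. Theirs are the only complete derivations of these two formulas that we know of, and each rests on a long symbolic calculation. We replace both by arguments short enough to be given in full.

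\begin{description}
\item[M/M/1/K queues:] The proof of \cite[Proposition~2]{HKNT} starts from moment formulas for Markovian arrival processes and reduces them to corner entries of the Drazin inverse and of its square. It then finds the mean hitting time between every pair of states, averages these over the stationary law, and evaluates a sum of $K+1$ products of the resulting expressions. We keep the insight of \cite{HKNT} that only the transition from full to empty matters. The transform of that one transition probability solves the gambler's ruin recurrence, and differentiating it twice gives the whole result, for all $K\ge1$ and all traffic intensities.

\item[Stable M/G/1 queues with a finite third service moment:] The proof of \cite[Proposition~6]{HKNT} assumes \eqref{eq:asym}. It extracts $\overline b_e$ from Daley's transform of the variance curve \cite{Daley75}, using three moments of the busy period and five applications of L'H\^opital's rule. The limiting covariance of the arrival count and the queue length is deduced afterwards. We argue in the opposite direction, for first-come first-served service. Mecke's formula identifies this covariance with the arrival rate times the mean total time in system added by one extra customer. That mean is easy to compute, and is known from work on queueing externalities by Haviv and Ritov \cite{HR} and Jacobovic and Mandjes \cite{JM}. The intercept follows, and \eqref{eq:asym} is proved along the way.
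\end{description}

Section~\ref{sec:MM1K} treats the M/M/1/K queue and Section~\ref{sec:MG1} the M/G/1 queue. The two can be read independently, and neither uses a result of \cite{HKNT}. Section~\ref{sec:conc} contains closing remarks.

\section{The M/M/1/K Queue}\label{sec:MM1K}

Let $\lambda>0$ and $\mu>0$ be the arrival and service rates, and let $K\ge1$ be the capacity. Put
\[
\rho:=\lambda/\mu,\qquad n:=K+1,\qquad r:=\rho^{n}.
\]
The number in the system, $Q(t)$, is a Markov chain on $\{0,\dots,K\}$ with transition probabilities $P_{ij}(t)$ and stationary law $\pi_j=\pi_0\rho^j$. Here $\pi_0=(1-\rho)/(1-r)$ if $\rho\ne1$, and $\pi_0=1/n$ if $\rho=1$. The stationary departure rate is
\[
\lambda^*=\mu(1-\pi_0)=\lambda(1-\pi_K).
\]

\subsection{M/M/1/K queue: From full to empty}

Define
\[
H(t):=1-\frac{P_{K0}(t)}{\pi_0},\qquad
m_1:=\int_0^\infty H(t)\,dt,\qquad
m_2:=2\int_0^\infty tH(t)\,dt.
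\]
The chain is finite and irreducible, so $H(t)\to0$ exponentially fast. Hence
\[
\psi(s):=1-s\int_0^\infty e^{-st}H(t)\,dt=1-m_1s+\tfrac12m_2s^2+O(s^3)
\]
is analytic near $s=0$. In terms of $\ell:=-\psi'/\psi$,
\begin{equation}\label{eq:moments}
m_1=\ell(0),\qquad m_2=\ell(0)^2-\ell'(0).
\end{equation}

\begin{lemma}\label{lem:psi}
For $s>0$, let $z$ be either real solution of $s+\lambda+\mu=2\sqrt{\lambda\mu}\cosh z$. Then
\begin{equation}\label{eq:psi}
\psi(s)=\frac{\rho^{-K/2}}{\pi_0}\,\frac{\sinh z}{\sinh nz},
\qquad
\ell(s)=\frac{n\coth nz-\coth z}{2\sqrt{\lambda\mu}\,\sinh z}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F_j(t):=\Prob(Q(t)<j\mid Q(0)=K)$, so that $F_0=0$ and $F_n=1$. For $1\le j\le K$ we have $F_j(0)=0$, and the flow between states $j-1$ and $j$ gives
\[
F_j'=\mu(F_{j+1}-F_j)-\lambda(F_j-F_{j-1}).
\]
The transforms $f_j:=s\int_0^\infty e^{-st}F_j(t)\,dt$ therefore satisfy
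\begin{equation}\label{eq:ruin}
(s+\lambda+\mu)f_j=\mu f_{j+1}+\lambda f_{j-1},\qquad f_0=0,\quad f_n=1.
\end{equation}
Since $\sinh(j+1)z+\sinh(j-1)z=2\cosh z\sinh jz$, the recurrence and $f_0=0$ give $f_j=f_1\rho^{(j-1)/2}\sinh jz/\sinh z$. Take $j=n$ and use $f_1=\pi_0\psi(s)$ to get the first formula. The second follows by logarithmic differentiation, because $ds/dz=2\sqrt{\lambda\mu}\sinh z$.
\end{proof}

\subsection{M/M/1/K queue: The stationary case}

In the stationary queue, departures that leave $j<K$ customers behind occur at rate $\mu\pi_{j+1}=\lambda\pi_j$. By the strong Markov property, the mean departure rate $u$ time units after such a departure is $\mu(1-P_{j0}(u))$. Counting pairs of departures and summing over $j$, we find
\[
\E\big[D(t)(D(t)-1)\big]=2\lambda\mu\int_0^t(t-u)\,\Prob\big(Q(0)\ne K,\ Q(u)\ne0\big)\,du.
\]
The square of $\E[D(t)]=\lambda^*t$ is the same expression with the probability replaced by $(1-\pi_K)(1-\pi_0)$. The covariance of two indicators is unchanged when both events are complemented, so
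\[
\Prob\big(Q(0)\ne K,\ Q(u)\ne0\big)-(1-\pi_K)(1-\pi_0)
=\pi_K\big(P_{K0}(u)-\pi_0\big)=-\pi_0\pi_KH(u).
\]
With $\kappa:=\lambda\mu\pi_0\pi_K$, it follows that
\begin{align}
v(t)&=\lambda^*t-2\kappa\int_0^t(t-u)H(u)\,du\nonumber\\
&=(\lambda^*-2\kappa m_1)\,t+\kappa m_2-2\kappa\int_t^\infty(u-t)H(u)\,du.\label{eq:exact}
\end{align}
This identity and Lemma~\ref{lem:psi} yield the main M/M/1/K result of \cite{HKNT}.

\begin{proposition}\label{prop:MM1K}
The stationary M/M/1/K queue has $v(t)=\overline v\,t+\overline b_e+o(1)$, with an exponentially small error. If $\rho\ne1$, then
\begin{align}
\overline v&=\frac{\mu(1+r)}{(1-r)^3}\Big[(1-r)(\rho+r)-2nr(1-\rho)\Big],\label{eq:v}\\
\overline b_e&=\frac{r\big[n^2(1-\rho)^2(1+6r+r^2)-n(1-\rho^2)(1-r^2)-4\rho(1-r)^2\big]}{(1-\rho)^2(1-r)^4}.\label{eq:b}
\end{align}
If $\rho=1$, then
\[
\overline v=\lambda\Big(\frac23-\frac{3n-1}{3n^2}\Big),\qquad
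\overline b_e=\frac{(n^2-1)(7n^2+2)}{180\,n^2}.
\]
\end{proposition}

\begin{proof}
The last term of \eqref{eq:exact} is exponentially small, so
\[
\overline v=\lambda^*-2\kappa m_1,\qquad \overline b_e=\kappa m_2.
\]

Suppose that $\rho\ne1$. Choose the sign of $z$ so that $z\to-\frac12\log\rho$ as $s\downarrow0$. At this point $ds/dz=2\sqrt{\lambda\mu}\sinh z=\mu-\lambda$, and
\[
p:=\coth z=\frac{1+\rho}{1-\rho},\qquad q:=n\coth nz=n\,\frac{1+r}{1-r}.
\]
Since $\coth'=1-\coth^2$, formula \eqref{eq:psi} gives
\[
\ell(0)=\frac{q-p}{\mu-\lambda},\qquad
\ell'(0)=\frac{(n^2-q^2)-(1-p^2)-p(q-p)}{(\mu-\lambda)^2}.
\]
Also $\kappa=(\mu-\lambda)^2r/(1-r)^2$. By \eqref{eq:moments},
\[
\overline b_e=\frac{r}{(1-r)^2}\Big[(2q^2-n^2)-pq-(p^2-1)\Big],
\]
and these three terms are, in order, the three terms of \eqref{eq:b}. Next, $\lambda^*=\mu(\rho-r)/(1-r)$, so
\[
\frac{\overline v}{\mu}=\frac{(\rho-r)(1-r)+2r(1+\rho)}{(1-r)^2}-\frac{2nr(1-\rho)(1+r)}{(1-r)^3}.
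\]
The first numerator equals $(1+r)(\rho+r)$, which gives \eqref{eq:v}.

Suppose that $\rho=1$. Then $s=\mu z^2+O(z^4)$. Inserting $\coth z=1/z+z/3-z^3/45+O(z^5)$ in \eqref{eq:psi} gives
\[
\mu\,\ell(s)=\frac{n^2-1}{6}-\Big(\frac{n^4-1}{90}+\frac{n^2-1}{36}\Big)\frac{s}{\mu}+O(s^2).
\]
By \eqref{eq:moments}, $\mu m_1=(n^2-1)/6$ and $\mu^2m_2=(n^2-1)(7n^2+2)/180$. The stated values follow from $\kappa=\mu^2/n^2$ and $\lambda^*=\mu(n-1)/n$.
\end{proof}

\noindent Two remarks follow.
\begin{itemize}
\item These are the formulas of \cite[Proposition~2]{HKNT} in shorter notation. The bracket in \eqref{eq:v} expands to $\rho\big(1-(2K+1)\rho^K(1-\rho)-\rho^{2K+1}\big)$. The numerator given there for the intercept, written in terms of $n$ and $r$, is
\begin{multline*}
\big(6(1+\rho^2)n^2-4\rho(3n^2-2)\big)r+n(n+1)(\rho^2+r^2)\\
-2\rho(n^2+2)(1+r^2)+n(n-1)(1+\rho^2r^2).
\end{multline*}
Collecting powers of $n$ gives the bracket in \eqref{eq:b}. For $\rho=1$, note that $(n^2-1)(7n^2+2)=7K^4+28K^3+37K^2+18K$.

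\item The ingredients of Lemma~\ref{lem:psi} are classical. Recurrence \eqref{eq:ruin} describes the duration of gambler's ruin \cite[Chapter~XIV]{Feller}, and its appearance here is an instance of Siegmund duality \cite{Siegmund}. Moreover, $\sinh nz/\sinh z$ is a polynomial of degree $K$ in $\cosh z$ with zeros $\cos(j\pi/n)$, $1\le j\le K$. Hence $H(t)=\Prob(T>t)$, where $T$ is a sum of independent exponential variables with rates $\lambda+\mu-2\sqrt{\lambda\mu}\cos(j\pi/n)$. Such sums are familiar as strong stationary times of birth--death chains \cite{DF}. In these terms \eqref{eq:exact} reads
\[
v(t)=\big(\lambda^*-2\kappa\,\E[T]\big)t+\kappa\,\E[T^2]-\kappa\,\E\big[((T-t)^+)^2\big].
\]
Thus the intercept is positive, and the curve approaches its asymptote from below.
\end{itemize}

\section{The M/G/1 Queue}\label{sec:MG1}

Now let the waiting room be unlimited, and let a generic service time $S$ have law $G$ and moments $g_k$. Throughout this section
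\[
0<\rho:=\lambda g_1<1,\qquad g_3<\infty,
\]
and service is first-come first-served (FCFS). Any other work-conserving, non-preemptive order that does not use the service times gives the same law for the queue length and departure processes. Let $c^2$ and $\gamma$ be the squared coefficient of variation and the skewness of $G$, with $\gamma c^3:=0$ if $c=0$. Then
\begin{equation}\label{eq:g}
\lambda^2g_2=\rho^2(1+c^2),\qquad \lambda^3g_3=\rho^3(1+3c^2+\gamma c^3).
\end{equation}
If $A(t)$ counts the arrivals in $(0,t]$, then
\begin{equation}\label{eq:flow}
D(t)=A(t)+Q(0)-Q(t).
\end{equation}

We use four textbook facts. For the first three see \cite[Chapter~5]{Kleinrock}, and for the last see \cite[Theorem~4.1]{LP}.
\begin{enumerate}
\item[(i)] The stationary workload $V$, which has the law of the stationary waiting time, satisfies
\[
w:=\E[V]=\frac{\lambda g_2}{2(1-\rho)},\qquad \Var(V)=w^2+\frac{\lambda g_3}{3(1-\rho)}.
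\]
\item[(ii)] The stationary number in the system is mixed Poisson with parameter $\lambda(V+S)$, where $S$ is independent of $V$. Its variance is therefore
\[
\sigma_\pi^2=\lambda\,\E[V+S]+\lambda^2\Var(V+S)<\infty.
\]
\item[(iii)] Let $\tau(x)$ be the time taken to empty the system from workload $x$. It consists of $x$ and a Poisson$(\lambda x)$ number of independent ordinary busy periods. In particular $\E[A(\tau(x))]=\lambda x/(1-\rho)$, and the second moments of $\tau(x)$ and $A(\tau(x))$ are at most a constant times $1+x^2$.
\item[(iv)] (Mecke's formula.) If $\eta$ is a Poisson process with $\sigma$-finite intensity measure $\nu$, and $f\ge0$ is measurable, then
\[
\E\sum_{y\in\eta}f(y,\eta)=\int\E\,f(y,\eta+\delta_y)\,\nu(dy).
\]
\end{enumerate}

\subsection{M/G/1 queue: Asymptotic covariance}

The main step is to measure the effect of one extra customer. In the proof below, the integral representation of the delay imposed on others is that of \cite[Corollary~2]{JM}, and its mean goes back to \cite{HR}. We include the short derivation of both.

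\begin{lemma}\label{lem:cov}
In the stationary FCFS M/G/1 queue with $\rho<1$ and $g_3<\infty$,
\[
\lim_{t\to\infty}\Cov\big(A(t),Q(t)\big)=\lambda\,\E[V+S]+\frac{\lambda w}{1-\rho}.
\]
\end{lemma}

\begin{proof}
Insert an extra customer at time $0$, with an independent service time $S$, and let $V$ be the workload that it finds. Let $\Delta(u)$ be the resulting increase in the number present at time $u$. Nobody leaves earlier because of the insertion, so $\Delta(u)\ge0$.

Apply (iv) to the Poisson process of pairs (arrival time, service time) on $\mathbb R\times[0,\infty)$. Take $f$ to be $Q(t)$ for points arriving in $(0,t]$, and zero for other points. By stationarity,
\[
\E[A(t)Q(t)]=\lambda\int_0^t\big(\E[Q(t)]+\E[\Delta(t-y)]\big)\,dy.
\]
Hence, by monotone convergence,
\begin{equation}\label{eq:mecke}
\Cov\big(A(t),Q(t)\big)=\lambda\int_0^t\E[\Delta(u)]\,du\;\longrightarrow\;\lambda\,\E\int_0^\infty\Delta(u)\,du.
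\end{equation}

The integral $\int_0^\infty\Delta(u)\,du$ is the extra customer's own time in the system, $V+S$, plus the added delays of all later customers. Let $I(u)$ be the idle time of the original server during $[0,u]$. The gap between the two workloads starts at $S$ and shrinks only while the original server is idle, at unit rate, until it closes. A customer arriving at time $u>0$ is therefore delayed by an additional
\[
(S-I(u))^+=\int_0^S\ind\{I(u)<y\}\,dy=\int_0^S\ind\{u<\tau(V+y)\}\,dy.
\]
The sum over all arrivals is $\int_0^SA(\tau(V+y))\,dy$. Since $V$, $S$ and the future input are independent, (iii) shows that its mean is
\[
\frac{\lambda}{1-\rho}\,\E\Big[VS+\frac{S^2}{2}\Big]=\frac{\rho w}{1-\rho}+w=\frac{w}{1-\rho}.
\]
Substitution in \eqref{eq:mecke} completes the proof.
\end{proof}

\subsection{M/G/1 queue: The stationary case}

The next statement is \cite[Proposition~6]{HKNT}, with the existence of the asymptote now part of the conclusion.

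\begin{proposition}\label{prop:MG1}
The stationary FCFS M/G/1 queue with $\rho<1$ and $g_3<\infty$ has $v(t)=\lambda t+\overline b_e+o(1)$, where
\begin{equation}\label{eq:be}
\overline b_e=2\lambda^2\Var(V+S)-\frac{\lambda^2g_2}{(1-\rho)^2}.
\end{equation}
Equivalently, $\overline b_e=L_e\,\rho/(1-\rho)^2$, with
\[
L_e=\frac{(3c^4-4\gamma c^3+6c^2-1)\rho^3+(4\gamma c^3-12c^2+4)\rho^2+(6c^2-6)\rho}{6}.
\]
\end{proposition}

\begin{proof}
Since $A(t)$ is independent of $Q(0)$, equation \eqref{eq:flow} gives
\begin{equation}\label{eq:decomp}
v(t)=\lambda t+2\sigma_\pi^2-2\Cov\big(A(t),Q(t)\big)-2\Cov\big(Q(0),Q(t)\big).
\end{equation}
Let $Q_0(t)$ be the number in a queue that starts empty and receives the same customers after time $0$. It is independent of $Q(0)$. The two queues agree from the almost surely finite time $\tau$ at which the original one is first empty, and
\begin{equation}\label{eq:couple}
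0\le Q(t)-Q_0(t)\le Q(t)\ind\{\tau>t\}.
\end{equation}
The variables $Q(t)^2$ have a common integrable law and $\Prob(\tau>t)\to0$, so the right side tends to $0$ in $L^2$. By the Cauchy--Schwarz inequality,
\[
\Cov\big(Q(0),Q(t)\big)=\Cov\big(Q(0),Q(t)-Q_0(t)\big)\to0.
\]
Now insert (ii) and Lemma~\ref{lem:cov} in \eqref{eq:decomp}. The terms $\lambda\E[V+S]$ cancel, and $v(t)-\lambda t$ converges to \eqref{eq:be}. Finally, by (i) and \eqref{eq:g},
\begin{align*}
(1-\rho)^2\,\overline b_e={}&\tfrac12\rho^4(1+c^2)^2+\tfrac23\rho^3(1-\rho)(1+3c^2+\gamma c^3)\\
&+2\rho^2(1-\rho)^2c^2-\rho^2(1+c^2),
\end{align*}
and collecting powers of $\rho$ gives $\rho L_e$.
\end{proof}

\noindent The result can be checked in two ways.
\begin{itemize}
\item For exponential service at rate $\mu$, the sojourn time $V+S$ is exponential with rate $\mu-\lambda$. Both terms of \eqref{eq:be} then equal $2\rho^2/(1-\rho)^2$. Thus $\overline b_e=0$, as it must be for a Poisson output.
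\item The limit in Lemma~\ref{lem:cov} equals $\rho+(1+c^2)\rho^2(2-\rho)/\big(2(1-\rho)^2\big)$. This is the value obtained in \cite[Proposition~8]{HKNT} under three convergence assumptions.
\end{itemize}

\subsection{M/G/1 queue: Other initial conditions}

In \cite[Proposition~7]{HKNT}, a coupling with the initially empty queue transfers the intercept to other initial conditions, again assuming \eqref{eq:asym}. The same idea, combined with dominated convergence, also transfers the existence of the asymptote.

\begin{proposition}\label{prop:init}
Consider the FCFS M/G/1 queue with $\rho<1$ and $g_3<\infty$. Suppose that the initial state is independent of the future input, and that $Q(0)$ and the initial workload have finite second moments. Then
\[
v(t)=\lambda t+\Var\big(Q(0)\big)-\sigma_\pi^2+\overline b_e+o(1).
\]
\end{proposition}

\begin{proof}
Define $Q_0$ and $\tau$ as in \eqref{eq:couple}, and let $D_0$ count the departures from the initially empty queue. By (iii), $Z:=Q(0)+A(\tau)+\lambda\tau$ has a finite second moment. Write $D(t)-\lambda t=Y_t-X_t$, where
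\[
X_t:=Q(t)-Q_0(t),\qquad Y_t:=Q(0)+D_0(t)-\lambda t.
\]
If $t\ge\tau$ then $X_t=0$, and if $t<\tau$ then $|X_t|\le Z$ and $|Y_t|\le Z$. By dominated convergence, $\E[X_t^2]\to0$ and $\E[X_tY_t]\to0$. Also $\E[Y_t]=\E[Q(0)]-\E[Q_0(t)]$ is bounded, because $Q_0$ is dominated by a stationary queue. Hence
\[
v(t)=\Var(Y_t)+o(1)=\Var\big(Q(0)\big)+\Var\big(D_0(t)\big)+o(1).
\]
By (i) and (ii), this applies in particular to the stationary queue. Proposition~\ref{prop:MG1} then gives $\Var(D_0(t))=\lambda t+\overline b_e-\sigma_\pi^2+o(1)$, and the claim follows.
\end{proof}

The moment conditions hold, for example, when $Q(0)$ has finite variance and the initial customers have fresh independent service times with law $G$.

\section{Conclusion}\label{sec:conc}

In each model the intercept reduces to a familiar quantity. For the stationary M/M/1/K queue it is $\lambda\mu\pi_0\pi_K$ times a second moment, which is read from the gambler's ruin transform. For the stationary M/G/1 queue with $g_3<\infty$ it is determined by the variance of the sojourn time and the mean delay that one customer imposes on the others.

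Proposition~\ref{prop:init} confirms Conjecture~1 of \cite{HKNT} for stable FCFS queues under the stated initial conditions. That conjecture also covers overloaded queues and arbitrary work-conserving non-preemptive policies. We have not treated overload, or policies that use the service times.

\begin{thebibliography}{99}

\bibitem{Bruderer} M.~Bruderer. Phase transitions and departure statistics of critically loaded queues: oscillating cumulants and generalized BRAVO. arXiv:2405.12746, 2024.

\bibitem{Daley75} D.~J. Daley. Further second-order properties of certain single-server queueing systems. \emph{Stochastic Processes and their Applications}, 3:185--191, 1975.

\bibitem{Daley11} D.~J. Daley. Revisiting queueing output processes: a point process viewpoint. \emph{Queueing Systems}, 68:395--405, 2011.

\bibitem{DNW} D.~J. Daley, Y.~Nazarathy and J.~Wang. Second order properties of thinned counts in finite birth--death processes. arXiv:2505.20174, 2025.

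\bibitem{DF} P.~Diaconis and J.~A. Fill. Strong stationary times via a new form of duality. \emph{Annals of Probability}, 18:1483--1522, 1990.

\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Volume~I, third edition. Wiley, 1968.

\bibitem{HKNT} S.~Hautphenne, Y.~Kerner, Y.~Nazarathy and P.~Taylor. The second order terms of the variance curves for some queueing output processes. arXiv:1311.0069, 2013. Published as: The intercept term of the asymptotic variance curve for some queueing output processes, \emph{European Journal of Operational Research}, 2015. Statement numbers refer to the arXiv version.

\bibitem{HR} M.~Haviv and Y.~Ritov. Externalities, tangible externalities, and queue disciplines. \emph{Management Science}, 44:850--858, 1998.

\bibitem{JM} R.~Jacobovic and M.~Mandjes. Externalities in queues as stochastic processes: the case of FCFS M/G/1. \emph{Stochastic Systems}, doi:10.1287/stsy.2022.0021. Statement numbers refer to arXiv:2207.02599.

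\bibitem{Kleinrock} L.~Kleinrock. \emph{Queueing Systems, Volume~I: Theory}. Wiley, 1975.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{NW} Y.~Nazarathy and G.~Weiss. The asymptotic variance rate of the output process of finite capacity birth-death queues. \emph{Queueing Systems}, 59:135--156, 2008.

\bibitem{Siegmund} D.~Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Annals of Probability}, 4:914--924, 1976.

\end{thebibliography}

\end{document}
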